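\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tG}{\widetilde\Gamma}
\newcommand{\tf}{\tilde f}

\begin{document}
\title{The Welfare Approximation Threshold of\\ $K$-anonymous Signaling for Large Fixed $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pure $K$-anonymous signaling with known valuations. For every sufficiently large fixed $K$, we give a randomized polynomial-time algorithm whose expected welfare is a $1-1/e+\Omega(\sqrt{\log K/K})$ fraction of the optimum. The order of the gain over $1-1/e$, including the logarithm, is best possible unless $NP\subseteq BPP$.
\end{abstract}

\section{Introduction}

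An ad exchange must decide how much to tell advertisers about a user. A precise description sends the impression to the advertiser who values it most, but it exposes the user. Chen, Qin and Liu \cite{cql} proposed that every announcement be consistent with at least $K$ user categories. For example, the exchange may announce an interest in travel without naming the destination. The question is how much of the best welfare under this rule can be obtained efficiently.

We write approximation ratios as fractions of the optimum. The algorithm of \cite{cql} builds on \cite{dir} and has ratio $(1-1/e)/2$. When $K$ is part of the input, no constant above $1-1/e$ is possible unless $P=NP$ \cite{cql}. The problem is a special case of seminar assignment, in which each bin has a set of permitted sizes, and the later algorithm of Bar-Noy and Rabanca \cite{br} for that problem has ratio $1-1/e$. This is the best published guarantee we know of.

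However, $K$ is a privacy standard and need not grow with the market. We show that for every sufficiently large fixed $K$, assuming $NP\not\subseteq BPP$, the best ratio attainable in randomized polynomial time is
\[
1-\frac1e+\Theta\Big(\sqrt{\frac{\log K}{K}}\Big).
\]
The result is asymptotic in $K$, and our constants are far from practical.

The main contribution is the algorithm. It rounds a configuration linear program, for which independent rounding is the classical route to $1-1/e$ \cite{fgms}. Feige and Vondr\'ak \cite{fv} improved on independent rounding in other allocation problems. We first choose most bundles at random and then favor bundles that contain many uncovered items. Barak et al.\ \cite{barak} use this general idea to gain order $1/\sqrt D$ in certain constraint problems of degree $D$. To gain the logarithm we must favor rare bundles strongly. Such bundles tend to overlap each other, and the overlap can cost more than the bias earns. We cancel it with auxiliary Gaussian noise. The matching hardness result combines standard tools: a coverage gadget in the style of \cite{feige,cgkll}, and random sparsification as in \cite{trevisan}.

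Section 2 defines the problem. Section 3 proves the hardness result and then gives the algorithm. Section 4 records a consequence for revenue, and Section 5 lists open questions.

\section{Problem Formulation}

There are $n$ bidders and $m\ge K$ categories, which we call items. Let $V_{ij}\ge0$ be bidder $i$'s value for category $j$ times the prior probability of $j$. These are known rational numbers, and $V_i(B)=\sum_{j\in B}V_{ij}$. A \emph{scheme} partitions the items into bundles of size at least $K$, one for each signal. Its welfare is $\sum_B\max_iV_i(B)$, and its revenue is the same sum with the second largest value. The optimal welfare is $OPT$.

An \emph{offer} is a pair $(i,B)$ with $|B|\ge K$. For a multiset $\mathcal S$ of offers, possibly overlapping, define its size and value by
\[
M=\sum_{(i,B)\in\mathcal S}|B|,\qquad
W=\sum_j\max\{V_{ij}:(i,B)\in\mathcal S,\ j\in B\},
\]
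where an empty maximum is zero.

\begin{lemma}\label{repair}
If every offer in $\mathcal S$ has at most $k<m$ items, we can efficiently find a scheme of welfare at least $W-OPT\cdot\frac{(M-m)^++k}{m-k}$.
\end{lemma}
\begin{proof}
Give each covered item to an offer that attains its maximum. If $M\le m$, the unassigned items suffice to restore every offer to its original size. Put any leftovers in one of the bundles, or in a single bundle if $\mathcal S$ is empty. The welfare is at least $W$.

If $M>m$, first delete offers in increasing order of received value divided by $|B|$, until the size is at most $m$. The remaining value $W'$ is at least $W(m-k)/M$. The first case gives a scheme of welfare at least $W'$, so $W'\le OPT$. Hence $W-W'\le OPT\,(M-m+k)/(m-k)$.
\end{proof}

\section{Welfare Maximization}

\subsection{Hardness Result}

A Label Cover instance is a biregular bipartite multigraph with sides $U,U'$, together with alphabets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma_u)=\sigma_v$. We use the following standard consequence of the PCP theorem and parallel repetition.

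\begin{prop}[\cite{raz,feige}]\label{lc}
For each fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish satisfiable instances from instances in which no labeling satisfies more than a $\delta$ fraction of the edges, with alphabets of size $\delta^{-O(1)}$.
\end{prop}

\begin{thm}\label{hard}
There is an absolute constant $C_0$ such that, for every sufficiently large fixed $K$, no randomized polynomial-time algorithm has expected welfare at least $(1-1/e+C_0\sqrt{\ln K/K})\,OPT$ on all instances, unless $NP\subseteq BPP$.
\end{thm}
\begin{proof}
Take $\delta=K^{-7}$ in Proposition \ref{lc}. The bidders are the pairs in $U\times\Sigma$. We draw $m=K|U|$ independent items. An item consists of a uniform $v\in U'$, independent uniform edges $e_i=(u_i,v)$ at $v$ for $i\in[K]$, and a uniform map $\phi:\Sigma'\to[K]$. Bidder $(u,\sigma)$ values it at $1$ if $u_i=u$ and $\phi(\pi_{e_i}(\sigma))=i$ for some $i$, and at $0$ otherwise.

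Suppose a labeling $\sigma$ satisfies every edge. Attach each item to the bidder $(u_i,\sigma_{u_i})$ with $i=\phi(\sigma_v)$, who values it at $1$. Each of these $|U|$ bidders gets a binomial number of items with mean $K$, so its expected shortfall from $K$ is at most $\sqrt K$. Fill the shortfalls with surplus items. By Markov's inequality, $OPT\ge m(1-10/\sqrt K)$ with probability at least $0.9$.

Now suppose no labeling satisfies more than a $\delta$ fraction. Fix a set of $|U|$ bidders, and let $\Sigma_u$ be its labels at $u$. For a random item put $Z=\sum_i|\Sigma_{u_i}|$ and $P_i=\pi_{e_i}(\Sigma_{u_i})$, so that $\E Z=K$. For $i\ne i'$,
\[
\Pr[Z\le K^2,\ P_i\cap P_{i'}\ne\emptyset]\le K^4\delta .
\]
Indeed, label each $u$ randomly from $\Sigma_u$, and label each $v$ by projecting an independent random such label along a random edge. Use arbitrary labels for empty lists. The expected satisfied fraction is at least $K^{-4}$ times the left side.

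So the $P_i$ are pairwise disjoint except with probability $2/K$. When they are disjoint, all the chosen bidders value the item at $0$ with probability at least $(1-1/K)^Z$ over $\phi$. By Jensen's inequality, this happens overall with probability at least $(1-1/K)^K-2/K\ge1/e-3/K$.

A scheme has at most $|U|$ winners, and there are at most $(e|\Sigma|)^{|U|}$ sets of $|U|$ bidders. By Hoeffding's inequality and a union bound, with probability at least $0.9$,
\[
OPT\le m\Big(1-\frac1e+\frac3K+\sqrt{\frac{\ln(10e|\Sigma|)}{K}}\Big).
\]
Since $\ln|\Sigma|=O(\ln K)$, for large $C_0$ the best of $O_K(1)$ runs of the supposed algorithm distinguishes the two cases.
\end{proof}

\subsection{A Matching Approximation Algorithm}

\begin{thm}\label{main}
There is an absolute constant $c_0>0$ such that, for every sufficiently large fixed $K$, a randomized polynomial-time algorithm always returns a $K$-anonymous scheme and has expected welfare at least
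\[
\Big(1-\frac1e+c_0\sqrt{\frac{\ln K}{K}}\Big)OPT .
\]
\end{thm}

Put $k=2K$ and $\gamma=\sqrt{\ln k/k}$. Over the offers with $K\le|B|<k$, solve
\[
\max\sum_{i,B}x_{i,B}V_i(B)\quad\text{subject to}\quad
\sum_{i,\,B\ni j}x_{i,B}=1\ \text{ for all }j,\qquad x\ge0 .
\]
Splitting a large bundle does not reduce welfare, so the value is at least $OPT$. Let $\Omega$ be the support of a basic optimal solution, so $|\Omega|\le m$. We denote an offer by its bundle.

We regard $x$ as a measure on $\Omega$. All integrals, inner products and norms refer to $x$ and its powers. Let $\Omega_j$ be the set of offers containing $j$. Then $x(\Omega_j)=1$ and $\int|B|\,dB=m$.

\begin{thm}\label{round}
There is an absolute constant $c>0$ such that, for sufficiently large $k$ and $m\ge k^5$, we can sample in polynomial time a multiset $\mathcal S$ from $\Omega$ with the following properties.
\begin{enumerate}
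\item[(i)] $\Pr[\mathcal S\cap A\ne\emptyset]\ge(1-1/e+c\gamma)\,x(A)$ for every item $j$ and every $A\subseteq\Omega_j$.
\item[(ii)] $\E(M-m)^+\le mk^{-3/4}$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem \ref{main}]
If $m<k^5$, try all partitions. Otherwise sample $\mathcal S$. Apply (i) to $\{(i,B)\in\Omega_j:V_{ij}>z\}$, integrate over $z\ge0$, and sum over $j$. This gives $\E W\ge(1-1/e+c\gamma)OPT$. By (ii), Lemma \ref{repair} loses only $O(k^{-3/4})OPT=o(\gamma)OPT$ in expectation.
\end{proof}

The rest of this section proves Theorem \ref{round}. For $A\subseteq\Omega$ define
\[
G_{Aj}=x(A\cap\Omega_j),\qquad\omega_A=\frac1k\sum_jG_{Aj}^2 .
\]
For $A=\Omega_{j'}$ we write $G_{j'j}$ and $\omega_{j'}$. The matrix $(G_{jj'})$ has row sums at most $k$. Two independent offers from $\Omega_j$ share $k\omega_j$ items on average. Call $j$ \emph{light} if $\omega_j\le\gamma$. A simple procedure will handle the items that are not light, and a layered procedure will handle the light ones. Throughout, $t=1/10$.

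\subsection{Rounding for Large Overlaps}

Select the points of a Poisson process of intensity $(1-t)x$. Let $u_j$ indicate that $j$ is uncovered, and put
\[
\bar u=e^{-0.9},\qquad Z_B=\frac1k\sum_{j\in B}(u_j-\bar u).
\]
Then select the points of a second Poisson process, of intensity $t(1+Z_B)x_B$.

\begin{lemma}\label{overlap}
This procedure satisfies (ii). It misses a set $A$ of mass $p\le1$ with probability at most $e^{-p}(1-\omega_A/200)$.
\end{lemma}
\begin{proof}
We have $\Cov(u_j,u_{j'})=\bar u^2(e^{0.9G_{jj'}}-1)\in[0,G_{jj'}]$. So
\[
Z=\int_AZ_B\,dB=\frac1k\sum_jG_{Aj}(u_j-\bar u)
\]
satisfies $\E Z^2\le\omega_A$. Let $Q$ be the law conditioned on the first process missing $A$. Then $\E_QZ^2\le e\omega_A$. Also $\E_Qu_j=\bar ue^{0.9G_{Aj}}$, so $\E_QZ\ge0.36\,\omega_A$. Since $|Z|\le1$, the probability of missing $A$ is
\[
e^{-p}\E_Qe^{-tZ}\le e^{-p}(1-0.36t\omega_A+et^2\omega_A)\le e^{-p}(1-\omega_A/200).
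\]
Finally, $\int|B|Z_B\,dB$ is a combination of the $u_j-\bar u$ with coefficients in $[0,1]$, so its variance is at most $km$. Hence $\E M=m$ and $\Var M=O(km)$, which gives (ii).
\end{proof}

\subsection{Stable Tuples}

Fix a small absolute constant $a>0$ and set
\[
\kappa=k^a,\qquad\lambda=\kappa^{-4},\qquad\varepsilon=\kappa^2k^{-1/4},\qquad\beta=a^3\ln k .
\]
Write $U\lesssim V$, or $U=O^*(V)$, if $|U|\le\kappa^{C_1}V$ once $k$ is large in terms of $a$, with an exponent $C_1$ that \emph{does not depend on $a$}. This notation absorbs powers of $\ln k$ and factors depending only on $a$. We use it finitely many times, and choose $a$ so that $C_1a<1/100$ in every use. All $o(\cdot)$ terms are for $k\to\infty$, uniformly in the instance.

For a tuple $H$ of offers, let $[H]$ be the set of light items common to its entries. Let $r^*=2^{\lceil1/a\rceil+2}$ and $r\in\{4,8,16,\dots,r^*\}$. An $r$-tuple $T$ is \emph{stable} if
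\begin{itemize}
\item $[T]\ne\emptyset$;
\item any two entries share at most $\kappa\sqrt k$ items;
\item $|[H]|\le\kappa|[T]|$ for every subtuple $H$ of length $r/2$.
\end{itemize}
Let $\tau$ be the indicator of stability, a symmetric function on $\Omega^r$. Put $q_r(A)=\int_{A^r}\tau$.

\begin{lemma}\label{many}
If $j$ is light, then $\sum_rq_r(\Omega_j)\ge2^{-r^*-1}$.
\end{lemma}
\begin{proof}
Draw $r^*$ independent offers from $\Omega_j$. Two of them share at most $\sqrt{k\ln k}$ items on average. So, for large $k$, all pairs meet the second condition with probability at least $1/2$.

In that event, start with the whole tuple. While it is unstable, pass to a half that violates the third condition. Each step multiplies $|[T]|\in[1,k]$ by more than $\kappa$, so we reach a stable tuple in fewer than $1/a$ steps. A union bound over the at most $2^{r^*}$ subtuples finishes the proof.
\end{proof}

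Now fix $r$. Let $\mu_H$ be the uniform distribution on $[H]$, or zero if $[H]$ is empty. Note that $\int\mu_H(j)\,dH\le1$. If $H$ has at least $r/2$ entries, stability gives
\begin{equation}\label{dom}
\tau(H,H')\le\kappa\sum_j\mu_H(j)\,\mathbf 1[j\text{ lies in every entry of }H'].
\end{equation}
For every nonempty $H$ we also have $\int\tau(H,H')\,dH'\le|[H]|$. Therefore
\begin{equation}\label{deg}
\int\tau(H,H')\,dH'\le
\begin{cases}
k&\text{if $H$ has at least one entry},\\
\kappa\sqrt k&\text{if $H$ has at least two entries},\\
\kappa&\text{if $H$ has at least $r/2$ entries}.
\end{cases}
\end{equation}
Split the entries as $(B,H,H')$, where $H$ has length at least $r/2$ and $H'$ may be empty. By (\ref{dom}) and Jensen's inequality,
\begin{equation}\label{star}
\int\Big(\int_A\int\tau(B,H,H')\,dH'\,dB\Big)^2dH\le\kappa^2\sum_jG_{Aj}^2=\kappa^2k\omega_A .
\end{equation}

Define $f_B=k^{-1/2}\tau(B,\cdot)\in L^2(\Omega^{r-1})$ and $\Gamma(B,B')=\langle f_B,f_{B'}\rangle$. We identify kernels with operators on $L^2(\Omega)$, so $\Gamma^2(B,B')$ is the kernel of the operator square. By (\ref{deg}), $\Gamma$ has entries in $[0,1]$ and row integrals at most $\kappa$. Thus $0\preceq\Gamma\preceq\kappa$.

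We will only be able to cancel correlations that come from small eigenvalues, so we remove the others. Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalue above $\lambda$, and put
\[
h_B=\int\Pi(B,B')f_{B'}\,dB',\qquad\tf_B=f_B-h_B,\qquad\tG(B,B')=\langle\tf_B,\tf_{B'}\rangle .
\]
Then $\tG=(1-\Pi)\Gamma\preceq\Gamma$. In particular $\|\tf_B\|\le1$ and $|\tG(B,B')|\le1$.

\begin{lemma}\label{gram}
For all $A\subseteq\Omega$ and $B\in\Omega$:
\begin{enumerate}
\item[(a)] $\langle1_A,\Gamma1_A\rangle\le\kappa^2\omega_A$, \ $\|\Pi1_A\|^2\lesssim\omega_A$, \ and $\|\tG1_A\|^2\le\kappa^{-2}\omega_A$.
\item[(b)] $\tG^2(B,B)$, $\|\Pi(B,\cdot)\|^2$ and $\|h_B\|^2$ are all $\lesssim k^{-1/4}$.
\item[(c)] $\int_{A^2}\tG(B,B')^2\lesssim\omega_A$, and
\[
\int_{A^2}\Big(\tG^2(B,B')^2+\int\tG(B,C)^2\,\tG(B',C)^2\,dC\Big)\lesssim k^{-1/4}\omega_A .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
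Part (a) follows from (\ref{star}), $\Pi\preceq\Gamma/\lambda$ and $\tG^2\preceq\lambda\Gamma$.

For light $j$, part (a) and Cauchy--Schwarz give $(\Gamma1_{\Omega_j})(B)\le\kappa\sqrt\gamma$. By (\ref{dom}) and (\ref{deg}),
\[
\Gamma^2(B,B)=\frac1k\int\tau(B,H)\int\tau(B',H)\Gamma(B,B')\,dB'\,dH\le\kappa^2\sqrt\gamma\lesssim k^{-1/4}.
\]
Part (b) follows from $\tG^2\preceq\Gamma^2$, $\Pi\preceq\Gamma^2/\lambda^2$ and $\|h_B\|^2\le\kappa\|\Pi(B,\cdot)\|^2$.

For (c), recall that the Hilbert--Schmidt norm is monotone on positive semidefinite operators. Apply this to the restrictions to $A$ of $\tG\preceq\Gamma$ and $\tG^2\preceq\Gamma^2$. The entries of $\Gamma$ lie in $[0,1]$, and those of $\Gamma^2$ are nonnegative and $\lesssim k^{-1/4}$. Hence
\[
\int_{A^2}\tG(B,B')^2\le\langle1_A,\Gamma1_A\rangle,\qquad
\int_{A^2}\tG^2(B,B')^2\lesssim k^{-1/4}\|\Gamma1_A\|^2\lesssim k^{-1/4}\omega_A .
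\]
The kernel $D(B,B')=\tG(B,B')^2$ is positive semidefinite by the Schur product theorem. Its row integrals are $\lesssim k^{-1/4}$ by (b). The remaining term is $\|D1_A\|^2\lesssim k^{-1/4}\langle1_A,D1_A\rangle\lesssim k^{-1/4}\omega_A$.
\end{proof}

\begin{lemma}\label{flat}
Partition the positions $1,\dots,r-1$ into $I,J,F$, with $I\cup J$ and $J\cup F$ nonempty, and fix the entries in $J$. As kernels between $L^2(\Omega^I)$ and $L^2(\Omega^F)$, both $f_B$ and $\tf_B$ have operator norm at most $2\kappa k^{-1/4}$.
\end{lemma}
\begin{proof}
By the Schur test, the squared norm of a nonnegative kernel is at most its largest row integral times its largest column integral. For $f_B$, both integrals fix at least two entries of $\tau$, and one fixes at least $r/2$. By (\ref{deg}), the squared norm is at most $k^{-1}\cdot\kappa\sqrt k\cdot\kappa$.

For $h_B$, assume by symmetry that $|I|\le|F|$. Then $|J|+|F|\ge r/2$, because $r$ is even. View $k^{-1/2}\tau$ as a kernel between the entries $(B',I)$ and the entries $F$. The same bound holds for it. Integrating $B'$ against $\Pi(B,\cdot)$, which has norm at most $1$ by Lemma \ref{gram}(b), does not increase the operator norm. Now use $\tf_B=f_B-h_B$.
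\end{proof}

\subsection{Layered Rounding}

Put $\theta=(1-t)/(r-1)$ and $y=1/\kappa$. Repeated occurrences of an offer in a Poisson process count as distinct points. The procedure has four steps.

\begin{enumerate}
\item Draw $r-1$ independent \emph{layers}. Each is a Poisson process on $\Omega\times\{-1,+1\}$ with intensity $\theta x$ for each sign. Select all points of sign $-1$. Let $\eta_i$ be the signed counting measure of layer $i$, divided by $\sqrt{2\theta}$.

\item For $B,C\in\Omega$ compute
\[
X_B(C)=\int\tf_B(C,E_2,\dots,E_{r-1})\,d\eta_2(E_2)\cdots d\eta_{r-1}(E_{r-1}).
\]
Let $Y_B=X_B\mathbf 1[|X_B|\le\varepsilon]$ if $\|X_B\|^2\le2$, and $Y_B=0$ otherwise. Put $\delta_B=\sqrt{\beta/(2\theta)}\,Y_B$. Thus $|\delta_B|\lesssim k^{-1/4}$ and $\|\delta_B\|\lesssim1$.

\item Draw an independent Poisson \emph{pool} of intensity $t\kappa x$. Give each pool point an independent standard Gaussian $\zeta_B$, and set
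\[
g_B=\sqrt\beta\Big(\zeta_B-\frac12\sum_{C\ne B}\tG(B,C)\zeta_C\Big),
\]
where the sum is over the other pool points. Call $B$ \emph{crowded} if $\sum_{C\ne B}\tG(B,C)^2>8$. Variances and covariances of the $g_B$ are taken given the pool.

\item Let $L_B=0$ if $B$ is crowded, and otherwise let
\[
L_B=e^{g_B-\Var(g_B)/2}\prod_{(C,\sigma)\in\text{layer }1}\big(1+\sigma\delta_B(C)\big).
\]
Select each pool point independently with probability $\min(1,yL_B)$.
\end{enumerate}

Since $r$ is bounded by a constant, this takes polynomial time. Real quantities need only be computed accurately enough to change the output law by $o(\gamma)$ in total variation, which costs $o(\gamma)OPT$ in Theorem \ref{main}. To avoid numerical ties, the cutoffs $\lambda,\varepsilon,2,8$ may be multiplied by a random factor in $[1-1/k,1]$. This affects none of the estimates.

For distinct pool points put
\[
N_{BB'}=\sum_{C\ne B,B'}\tG(B,C)\tG(B',C),\qquad
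b_{BB'}=\beta\Big(\langle Y_B,Y_{B'}\rangle-\tG(B,B')+\frac{N_{BB'}}4\Big).
\]
Then $b_{BB'}=2\theta\langle\delta_B,\delta_{B'}\rangle+\Cov(g_B,g_{B'})$. This is the correlation left after the Gaussian correction, and the next lemma shows that it is small. For uncrowded $B$ we also have
\begin{equation}\label{diag}
2\theta\|\delta_B\|^2+\Var g_B\le5\beta .
\end{equation}

We use the Mecke formula \cite{lp}. It says that an expected sum over ordered tuples of distinct Poisson points equals the integral, against the product intensity, of the expected summand when those points are added to the process. Accordingly, inside an integral, $N_{BB'}$ and $b_{BB'}$ are evaluated with $B,B'$ added to the pool.

\begin{lemma}\label{noise}
Let $x(A)\le1$, $w=\omega_A+k^{-1/2}$ and $s=x(\Omega)$. Then:
\begin{enumerate}
\item[(a)] $\int_{A^2}\E|X_B(C)-Y_B(C)|\lesssim k^{-3/4}$.
\item[(b)] $\int_{A^2}\E|\langle X_B,X_{B'}\rangle-\langle Y_B,Y_{B'}\rangle|\lesssim k^{-1/8}w$.
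\item[(c)] $\int_{A^2}\E b_{BB'}^2\lesssim k^{-1/4}w$, and $\int_{\Omega^2}\E b_{BB'}^2\lesssim k^{-4}s^2+s$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Variance of inner products.} Let $\rho_{BB'}=\langle X_B,X_{B'}\rangle$, whose mean is $\tG(B,B')$. In one layer, the variables $\eta(\{E\})$ are independent and symmetric, with variance $x_E$ and fourth cumulant $x_E/(2\theta)$. So for every function $u$ on $\Omega^2$,
\[
\E\Big(\iint u\,d\eta\,d\eta\Big)^2\le\Big(\int u(E,E)\,dE\Big)^2+\frac1{2\theta}\int u(E,E)^2\,dE+2\|u\|^2 .
\]
Inequalities between positive semidefinite forms are preserved by tensor products. Apply this one in layers $2,\dots,r-1$. Choosing the first term in every layer gives $(\E\rho_{BB'})^2$. Hence
\begin{equation}\label{contr}
\Var\rho_{BB'}\lesssim\sum_{I,J,F}\|\tf_B\star\tf_{B'}\|^2 .
\end{equation}
The sum is over partitions of $\{1,\dots,r-1\}$ with $1\in I$ and $J\cup F\ne\emptyset$. Using the same letters for the entries in those positions,
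\[
(f\star f')(J,F,F')=\int f(I,J,F)f'(I,J,F')\,dI .
\]
For fixed $J$ this is a product of two operators. So Lemmas \ref{flat} and \ref{gram}(b) give
\begin{equation}\label{crude}
\Var\rho_{BB'}\lesssim k^{-1/2},\qquad\|\tf_B\star\tf_{B'}-f_B\star f_{B'}\|^2\lesssim k^{-3/4}.
\end{equation}

We claim that $\int_{A^2}\|f_B\star f_{B'}\|^2\lesssim k^{-1/2}\omega_A$ for sets $A$ of any mass. The left side is $k^{-2}$ times the integral, with $B,B'\in A$, of
\[
\tau(B,I,J,F)\,\tau(B',I,J,F')\,\tau(B,I',J,F)\,\tau(B',I',J,F').
\]
Suppose $|I|+|J|\ge r/2$. Drop the fourth factor and integrate the third over $I'$, which gives at most $\kappa\sqrt k$. Then apply (\ref{star}) with $H=(I,J)$. The result is at most $\kappa^3k^{-1/2}\omega_A$.

Otherwise $|F|\ge r/2$. Apply (\ref{dom}) to the four factors, with items $j_1,j_1',j_2,j_2'$ drawn from $\mu_F,\mu_{F'},\mu_F,\mu_{F'}$ respectively. The integrals over $I,I',J$ are at most $G_{j_1j_1'}$, $G_{j_2j_2'}$ and $1$. The integral over $B$ is at most $(G_{Aj_1}G_{Aj_2})^{1/2}$, and similarly for $B'$. So the left side is at most
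\begin{multline*}
\frac{\kappa^4}{k^2}\iint\Big(\sum_{j,j'}\mu_F(j)\mu_{F'}(j')\sqrt{G_{Aj}G_{Aj'}}\,G_{jj'}\Big)^2dF\,dF'\\
\le\frac{\kappa^4}{k^2}\sum_{j,j'\text{ light}}G_{Aj}G_{Aj'}G_{jj'}^2\le\kappa^4\gamma\omega_A .
\end{multline*}
The last step holds because $(G_{jj'}^2)$ has row sums at most $k\gamma$ on light items. This proves the claim.

Combining the claim with (\ref{contr}) and (\ref{crude}), we get for $x(A)\le1$
\begin{equation}\label{var}
\int_{A^2}\Var\rho_{BB'}\lesssim k^{-1/4}w,\qquad\text{and also}\qquad\int_{\Omega^2}\Var\rho_{BB'}\lesssim s .
\end{equation}
For the second bound, note that replacing $f$ by $\tf$ applies an orthogonal projection in each of $B,B'$. This cannot increase the integral over $\Omega^2$, and $\omega_\Omega=m/k\le s$.

\emph{Large entries.} Let $u$ be a Hilbert-space-valued function on $\Omega^d$. Suppose that every function obtained by fixing some, all or none of its arguments has $L^2$ norm at most $z$. Let $\mathcal I(u)$ be its integral against $d$ independent layers. We show by induction on $d$ that, for fixed $\ell\ge2$,
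\begin{equation}\label{mom}
\E\|\mathcal I(u)\|^\ell=O_{\ell,d,\theta}\big(z^{\ell-2}\|u\|^2\big).
\end{equation}
The case $d=0$ is clear. Rosenthal's inequality in Hilbert space \cite{pinelis} states that independent centered vectors $U_i$ satisfy
\[
\E\Big\|\sum U_i\Big\|^\ell=O_\ell\Big(\big(\sum\E\|U_i\|^2\big)^{\ell/2}+\sum\E\|U_i\|^\ell\Big).
\]
Apply it in the last layer, given the others. Since $x_E\le1$, we have $\E|\eta(\{E\})|^\ell=O_{\ell,\theta}(x_E)$. Up to a constant, the resulting bound is
\[
\E\Big(\int\|\mathcal I(u(\cdot,E))\|^2dE\Big)^{\ell/2}+\int\E\|\mathcal I(u(\cdot,E))\|^\ell\,dE .
\]
The induction hypothesis applies to both terms. In the first we regard $E$ as a coordinate of the Hilbert space. This proves (\ref{mom}).

By Lemma \ref{flat} with $F=\emptyset$, we may take $u=\tf_B(C,\cdot)$ and $z=2\kappa k^{-1/4}=2\varepsilon/\kappa$. Put $R_B=X_B\mathbf 1[|X_B|>\varepsilon]$. Integrating (\ref{mom}) over $C$, with $\ell$ large in terms of $a$, gives
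\[
\E\|R_B\|^2=O_a\big((2/\kappa)^{\ell-2}\big)\le k^{-4}.
\]

\emph{Conclusion.} Let $\chi_B$ indicate that $\|X_B\|^2>2$. By (\ref{crude}) and Chebyshev's inequality, $\E\chi_B\lesssim k^{-1/2}$. Part (a) follows from $|X_B-Y_B|\le|R_B|+\varepsilon\chi_B$. Next,
\begin{multline*}
|\langle Y_B,Y_{B'}\rangle-\rho_{BB'}|\le2\|R_B\|+2\|R_{B'}\|\\
+\big(|\rho_{BB'}-\tG(B,B')|+|\tG(B,B')|\big)(\chi_B+\chi_{B'}).
\end{multline*}
By Cauchy--Schwarz, (\ref{var}) and Lemma \ref{gram}(c), the expected integral of this over $A^2$ is $\lesssim k^{-2}+k^{-3/8}\sqrt w$. Since $\sqrt w\le k^{1/4}w$, part (b) follows.

Squaring the same inequality and using (\ref{var}) and Lemma \ref{gram}(c) gives both bounds of (c) with $\langle Y_B,Y_{B'}\rangle-\tG(B,B')$ in place of $b_{BB'}$. Finally,
\[
\E N_{BB'}^2=\big(t\kappa\,\tG^2(B,B')\big)^2+t\kappa\int\tG(B,C)^2\,\tG(B',C)^2\,dC,
\]
and Lemma \ref{gram}(c) bounds the integral of this term.
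\end{proof}

\subsection{Coverage and Size}

\begin{lemma}\label{cover}
There is $c_1=c_1(a)>0$ such that layered rounding misses any set $A$ of mass $p\le1$ with probability at most
\[
e^{-p}\big(1-c_1\gamma\,q_r(A)+o(w)\big),\qquad w=\omega_A+k^{-1/2}.
\]
\end{lemma}
\begin{proof}
Step 1 misses $A$ with probability $e^{-(1-t)p}$. Let $Q$ be the law conditioned on this event. Under $Q$ the layers remain independent Poisson processes, with the negative points on $A$ removed, and the pool is unchanged. The density of $Q$ is at most $e$, so Lemma \ref{noise} also holds under $Q$. Let $\mathcal F$ be generated by the pool and layers $2,\dots,r-1$. Let $\mathcal P$ be the set of pool points in $A$, and let $\nu=|\mathcal P|$.

\emph{Products of weights.} Let $S$ be a list of at most $2\kappa$ uncrowded pool points. The exponential formulas for Poisson and Gaussian variables give $\E_Q[\prod_{B\in S}L_B\mid\mathcal F]=e^{U_S}$, where
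\begin{multline*}
U_S=\theta\int\Big(\prod_S(1+\delta_B)+\prod_S(1-\delta_B)-2\Big)\\
-\theta\int_A\Big(\prod_S(1-\delta_B)-1\Big)+\sum_{\text{pairs}}\Cov(g_B,g_{B'}).
\end{multline*}
Odd terms cancel in the first integral. Put $\alpha_B=\theta\int_A\delta_B\lesssim k^{-1/4}$. Expanding the products gives
\begin{multline}\label{expand}
U_S=\sum_S\alpha_B+\sum_{\text{pairs}}\Big(b_{BB'}-\theta\int_A\delta_B\delta_{B'}\Big)\\
+\sum_{\text{quadruples }T}2\theta\int\prod_T\delta_B+O^*(k^{-3/4}).
\end{multline}
Each integral displayed here is $O^*(k^{-1/2})$. If $S$ repeats a point, then $b_{BB}$ is read as the left side of (\ref{diag}).

\emph{A good event.} Let $b_*^2$ be the sum of $b_{BB'}^2$ over pairs of distinct points of $\mathcal P$. By Lemma \ref{noise}(c), $\E_Qb_*^2\lesssim k^{-1/4}w$. Let $\mathcal G\in\mathcal F$ be the event that $\nu\le\kappa$, that $b_*\le\kappa^{-2}$, and that no point of $\mathcal P$ is crowded.

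The first condition fails with probability $e^{-\Omega(\kappa)}$. The Poisson sum that defines crowding has terms in $[0,1]$ and mean $\lesssim k^{-1/4}$, by Lemma \ref{gram}(b). By the Chernoff bound it exceeds $8$ with probability $\lesssim k^{-1}$. Using the Mecke formula and Markov's inequality, we obtain
\begin{equation}\label{good}
Q(\mathcal G^c)\lesssim k^{-1/4}w .
\end{equation}

\emph{Removing the cap.} We must bound $\E_Q\prod_{\mathcal P}(1-yL_B)^+$. Condition on $\mathcal F$ and assume $\mathcal G$. Take $\ell=\lceil3/a\rceil$, so that $\beta\ell^2\le16a\ln k$. By (\ref{diag}) and (\ref{expand}), the probability that some $B\in\mathcal P$ has $yL_B>1$ is at most $\kappa y^\ell e^{1+5\beta\ell^2}\lesssim k^{-3}$. The same formulas, applied to lists with multiplicities at most two, give
\[
\E_Q\Big[\prod_{\mathcal P}(1+yL_B)^2\Bigm|\mathcal F\Big]\le O(1)\,(1+2y+y^2e^{5\beta})^\nu=O(1).
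\]
By Cauchy--Schwarz,
\begin{equation}\label{ie}
\E_Q\Big[\prod_{\mathcal P}(1-yL_B)^+\Bigm|\mathcal F\Big]=\sum_{S\subseteq\mathcal P}(-y)^{|S|}e^{U_S}+O^*(k^{-3/2}).
\end{equation}

\emph{Taylor expansion.} Define $\phi_\emptyset=1$ and
\[
\phi_B=\alpha_B+\frac{\alpha_B^2}2,\qquad\phi_{BB'}=\alpha_B\alpha_{B'}-\theta\int_A\delta_B\delta_{B'}+b_{BB'} .
\]
Let $\phi_T=2\theta\int\prod_T\delta_B$ when $|T|=4$, and let $\phi_T=0$ for the remaining sizes. On $\mathcal G$, every $S\subseteq\mathcal P$ has $|U_S|\le1$. So (\ref{expand}) gives
\[
e^{U_S}=\sum_{T\subseteq S}\phi_T+O^*\big(k^{-3/4}+k^{-1/4}b_*+b_*^2\big).
\]
The error has expectation $\lesssim k^{-1/8}w$, and $\sum_Sy^{|S|}\le e$ on $\mathcal G$. Substituting the main term in (\ref{ie}) yields
\[
\Phi=\sum_{T\subseteq\mathcal P}(-y)^{|T|}(1-y)^{\nu-|T|}\phi_T .
\]
The absolute values of the coefficients sum to $1$, so $|\Phi|\le2+b_*$ even outside $\mathcal G$. Thus $\E_Q[|\Phi|1_{\mathcal G^c}]\le3Q(\mathcal G^c)+\E_Qb_*^2$. With (\ref{good}), we conclude that
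\begin{equation}\label{phi}
Q(\text{Step 4 misses }A)\le\E_Q\Phi+o(w).
\end{equation}

\emph{Averaging over the pool.} Put $\bar Y=\int_AY_B\,dB$ and $\Delta=\int_A\delta_B\,dB$. We have $\E(1-y)^\nu=e^{-tp}$. With $B,B'$ added to the pool but not counted in $\nu$,
\[
\int_{A^2}\E\big[(1-y)^\nu N_{BB'}\big]=e^{-tp}\,t\kappa\int(1-y1_A)(\tG1_A)^2\le e^{-tp}\,\frac{\omega_A}{\kappa},
\]
by Lemma \ref{gram}(a). Apply the Mecke formula to $\Phi$, and drop the nonpositive contribution of $\alpha_B^2$. This gives
\begin{align*}
e^{tp}\E_Q\Phi\le1&-t\,\E_Q\int_A\alpha_B\,dB
+\frac{t^2}2\E_Q\Big[\theta^2\Big(\int_A\Delta\Big)^2-\theta\int_A\Delta^2\Big]\\
&+\frac{t^2\beta}2\Big[\E_Q\|\bar Y\|^2-\langle1_A,\tG1_A\rangle+\frac{\omega_A}\kappa\Big]
+\frac{t^4\theta}{12}\E_Q\int\Delta^4 .
\end{align*}
The first bracket is nonpositive by Cauchy--Schwarz, since $\theta p\le1$.

For the second bracket, each layer satisfies
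\[
\E_Q\Big(\int u\,d\eta\Big)^2=\|u\|^2-\frac12\int_Au^2+\frac\theta2\Big(\int_Au\Big)^2\le\|u\|^2 .
\]
Taking tensor products gives $\E_Q\|\int_AX_B\,dB\|^2\le\|\int_A\tf_B\,dB\|^2=\langle1_A,\tG1_A\rangle$. By Lemma \ref{noise}(b),
\[
\E_Q\|\bar Y\|^2\le\langle1_A,\tG1_A\rangle+O^*(k^{-1/8}w).
\]
As $\beta/\kappa\to0$, the second bracket contributes at most $o(w)$. The same bound gives $\E_Q\int\Delta^4\lesssim k^{-1/2}\E_Q\|\bar Y\|^2\lesssim k^{-1/2}w$.

It remains to evaluate the linear term. In each layer, $\E_Q\int u\,d\eta=\sqrt{\theta/2}\int_Au$. By Lemma \ref{noise}(a),
\[
\E_Q\int_A\alpha_B\,dB=\sqrt\beta\,(\theta/2)^{(r-1)/2}\int_{A^r}\tf+O^*(k^{-3/4}).
\]
Here $\int_{A^r}\tf=k^{-1/2}\big(q_r(A)-\langle\Pi1_A,\psi\rangle\big)$, where $\psi(B)=\int_{A^{r-1}}\tau(B,\cdot)$. We have $0\le\psi\le1$, and $\int\psi\le\kappa$ by (\ref{deg}). So Lemma \ref{gram}(a) gives
\[
k^{-1/2}\langle\Pi1_A,\psi\rangle\lesssim k^{-1/2}\sqrt w\le k^{-1/4}w .
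\]
Since $\sqrt{\beta/k}=a^{3/2}\gamma$ and $r\le r^*$, we obtain $e^{tp}\E_Q\Phi\le1-c_1\gamma q_r(A)+o(w)$. Combine this with (\ref{phi}) and multiply by $e^{-(1-t)p}$.
\end{proof}

\begin{lemma}\label{size}
For $m\ge k^5$, layered rounding satisfies (ii).
\end{lemma}
\begin{proof}
The mass $s=x(\Omega)$ satisfies $k^4\le s\le2m/k$. The size selected in Step 1 has mean $(1-t)m$ and variance at most $km$. Put $Z=y\sum_{\text{pool}}|B|L_B$. Given the weights, the size selected in Step 4 has mean at most $Z$ and variance at most $kZ$.

We now use the unconditioned law. An uncrowded point has $\E[L_B\mid\mathcal F]=1$. So $\E[Z\mid\mathcal F]$ is at most $y\sum_{\text{pool}}|B|$, which has mean $tm$ and variance at most $km$. By (\ref{diag}), $\E[L_B^2\mid\mathcal F]\le e^{5\beta}\le\kappa$. Distinct uncrowded points have $|b_{BB'}|\le5\beta$, so the conditional covariance of their weights is $e^{b_{BB'}}-1\lesssim|b_{BB'}|$. By the Mecke formula, Cauchy--Schwarz and Lemma \ref{noise}(c),
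\[
\E\Var(Z\mid\mathcal F)\lesssim k^2\big(s+s\sqrt{k^{-4}s^2+s}\big)\lesssim s^2 .
\]
Adding the four deviations gives $\E(M-m)^+\lesssim\sqrt{km}+s\lesssim m/k$, which implies (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{round}]
Choose uniformly among the procedure of Lemma \ref{overlap} and the layered procedures for $r=4,8,\dots,r^*$. Property (ii) follows from Lemmas \ref{overlap} and \ref{size}.

Let $A\subseteq\Omega_j$ have mass $p$. Every procedure begins by selecting a Poisson process of intensity $0.9x$. If $p\le1/2$, this alone hits $A$ with probability $1-e^{-0.9p}\ge0.72p$, which suffices.

If $p\ge1/2$, concavity gives $1-e^{-p}\ge(1-1/e)p+(1-p)/10$. By Lemmas \ref{overlap} and \ref{cover}, for some $c_2=c_2(a)>0$,
\[
\Pr[\mathcal S\cap A\ne\emptyset]\ge\Big(1-\frac1e\Big)p+c_2\Big[(1-p)+\omega_A+\gamma\sum_rq_r(A)\Big]-o(\omega_A+\gamma).
\]
If $j$ is not light, then
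\[
\gamma<\omega_j\le\omega_A+\frac2k\sum_{j'}(G_{jj'}-G_{Aj'})\le\omega_A+2(1-p).
\]
If $j$ is light, then $q_r(A)\ge q_r(\Omega_j)-r(1-p)$, and Lemma \ref{many} gives
\[
\sum_rq_r(A)\ge2^{-r^*-1}-2r^*(1-p).
\]
In both cases the bracket is at least a positive constant times $\omega_A+\gamma$. For large $k$ it absorbs the error term, and (i) follows.
\end{proof}

\section{Revenue Maximization}

The bundle-merging argument of \cite{cql}, which has antecedents in \cite{gns,dir}, carries our gain over to revenue. We do not claim that the resulting ratio is optimal.

\begin{cor}
For every sufficiently large fixed $K$ and $n\ge2$ bidders, a randomized polynomial-time algorithm obtains in expectation a $\frac13(1-1/e+c_0\sqrt{\ln K/K})$ fraction of the optimal $K$-anonymous revenue.
\end{cor}
\begin{proof}
Remove a bidder with the largest value for the set of all items. The optimal welfare of the others is at least the original optimal revenue. Apply Theorem \ref{main} to them, and merge bundles with the same winner. Let the winning values be $w_1\ge w_2\ge\cdots$, with sum $W$.

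Selling all items together earns at least $w_1$. Merging consecutive pairs of bundles earns at least $w_2+w_4+\cdots\ge(W-w_1)/2$. The better of these two schemes earns at least $W/3$.
\end{proof}

\section{Future Work}

Theorems \ref{hard} and \ref{main} determine the order of the gain over $1-1/e$, but not its leading constant. The thresholds for small values of $K$ also remain to be found.

Our algorithm uses exhaustive search when $m<(2K)^5$. It would be useful to obtain the same gain in time polynomial in $K$, or without randomness.

Finally, the corresponding threshold for revenue is not determined here.

\begin{thebibliography}{99}
\bibitem{barak} B. Barak, A. Moitra, R. O'Donnell, P. Raghavendra, O. Regev, D. Steurer, L. Trevisan, A. Vijayaraghavan, D. Witmer and J. Wright. Beating the random assignment on constraint satisfaction problems of bounded degree. APPROX/RANDOM, 2015.
\bibitem{br} A. Bar-Noy and G. Rabanca. Tight approximation bounds for the seminar assignment problem. arXiv:1610.04785, 2016.
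\bibitem{cql} B. Chen, T. Qin and T.-Y. Liu. $K$-anonymous signaling scheme. arXiv:1311.6638, 2013.
\bibitem{cgkll} V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee and J. Li. Tight FPT approximations for $k$-median and $k$-means. ICALP, 2019.
\bibitem{dir} S. Dughmi, N. Immorlica and A. Roth. Constrained signaling in auction design. arXiv:1302.4713, 2013.
\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. Journal of the ACM 45, 1998.
\bibitem{fv} U. Feige and J. Vondr\'ak. Approximation algorithms for allocation problems: improving the factor of $1-1/e$. FOCS, 2006.
\bibitem{fgms} L. Fleischer, M. Goemans, V. Mirrokni and M. Sviridenko. Tight approximation algorithms for maximum general assignment problems. SODA, 2006.
\bibitem{gns} A. Ghosh, H. Nazerzadeh and M. Sundararajan. Computing optimal bundles for sponsored search. WINE, 2007.
\bibitem{lp} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
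\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability 22, 1994.
\bibitem{raz} R. Raz. A parallel repetition theorem. SIAM Journal on Computing 27, 1998.
\bibitem{trevisan} L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC, 2001.
\end{thebibliography}

\end{document}
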